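\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\x}{\pmb{x}}
\newcommand{\y}{\pmb{y}}
\newcommand{\z}{\pmb{z}}
\newcommand{\e}{\pmb{e}}
\newcommand{\uu}{\pmb{u}}
\newcommand{\muu}{\pmb{\mu}}

\title{Contrastive Learning on Subsets:\\ One Identity Proves the Generalization Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contrastive self-supervised learning can often be run on a well-chosen subset of the data with no loss of downstream accuracy. Joshi and Mirzasoleiman (2023) support this with an error bound for subsets that nearly preserve alignment and class centers. Their proof imports a generalization theorem of Huang et al., perturbs its nonlinear threshold, and linearizes the result approximately. We give a short proof from the definitions. We compare each class center with a shrunken copy of the representation being classified, after which one quadratic identity settles the classification. The resulting threshold is linear, and its coefficient is optimal. It implies the theorem of Joshi and Mirzasoleiman with its printed constants, outside a degenerate parameter range in which we give a counterexample to the printed statement. It also implies the theorem of Huang et al.
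\end{abstract}

\section{Introduction}

Contrastive pretraining consumes large amounts of unlabeled data \citep{oord,chen}, so it is useful to know when part of the data can be dropped. The main theorem of \citet[Theorem 4.3]{joshi} gives a sufficient condition. If training on a subset misaligns few additional examples, and the class centers of the subset are accurate and far enough apart, then the downstream error bound grows only by the additional misaligned mass.

The work lies in showing that a typical example is closer to its own class center than to any other. The existing proof has two layers. The first is the theorem of \citet{huang}. Its proof bounds the inner product of a representation with its own center, converts this into a distance at the cost of a square root, and uses the distance to bound the inner product with a competing center. The second layer inserts the subset errors into the resulting threshold and extracts them from the square root by a first-order approximation.

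Here we replace both layers by one computation. Suppose that a fraction $t$ of a class is represented near a unit vector $\z$. We compare the class center with $t\z$ instead of $\z$, and expand the difference of the two squared distances in terms of the residual. No square root arises, so the subset errors enter linearly and there is no perturbation analysis. The proof consists of Sections \ref{sec:center} and \ref{sec:identity} and the few lines of Appendix \ref{app:proof}. It relies on no earlier theorem.

The shorter proof also gives more. The required divergence margin falls from $\rho+\sqrt{2\rho}$ to at most $2\rho$, where $\rho$ measures the failure of concentration and alignment, and the quadratic penalty for the center error disappears.

\section{Related Work}

\textbf{Generalization of Contrastive Learning.}
Downstream guarantees have been obtained from latent class models \citep{arora} and augmentation graphs \citep{haochen}. The framework used here is due to \citet{huang}. Two elementary steps of our proof are theirs: discarding the examples that are misaligned or lie outside the main part of their class, and joining two remaining examples through a pair of nearby views. We replace the geometric argument behind their Lemma 3.2.

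\textbf{Classification by Class Centers.}
\citet{duan} extend that lemma to estimated centers and to encoders of non-constant norm. Their condition is linear in the center errors, as ours is, but it retains the square root. \citet{jiao25} and \citet{jiao26} bound the nearest-center error by distribution-matching risks, the latter using a triangle inequality between within-class radius and between-class distance. \citet{galanti} and \citet{luthra} bound it by normalized within-class variances. These four results have different hypotheses and conclusions from the theorem considered here.

\textbf{Guarantees for Subsets.}
\citet{joshi} select subsets by expected augmentation similarity and state the guarantee that we reprove. Theirs is the only proof of it that we know. Its last step is an approximate equality, before which $\sqrt{2\rho}$ is replaced by $\sqrt{\rho}$. Our proof shows that the constants they arrive at are nevertheless valid. To our knowledge, the comparison with $t\z$ and the linear threshold it yields are new.

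\section{Problem Formulation}\label{sec:setup}

The examples $\{\x_i\}_{i\in V}$ are partitioned into nonempty latent classes $V_1,\dots,V_K$. Let $\PP$ be the uniform distribution on $V$, and let $p_k=\PP[V_k]$. Each example $\x$ has a set $A(\x)$ of augmented views, which contains $\x$ and carries a probability distribution. As in \citet{huang}, the augmentations are $(\sigma,\delta)$-concentrated, with $\sigma\in(0,1]$. That is, each class has a main part $V_k^0\subseteq V_k$ with $|V_k^0|\ge\sigma|V_k|$, any two examples of which have views at distance at most $\delta$.

Let $S_k\subseteq V_k$ be nonempty subsets, and let $f=f^S$ be the encoder trained on their union $S$. We use only the standing assumptions that $f$ is normalized, $\|f\|=1$, and $L$-Lipschitz. It does not matter how $S$ was selected. The class centers of the full data and of the subset are
\[
\muu_k=\E_{j\in V_k}\E_{\x\in A(\x_j)}f(\x),
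\qquad
\muu_k^S=\E_{j\in S_k}\E_{\x\in A(\x_j)}f(\x).
\]
They lie in the unit ball, and we put $\Delta_\mu=1-\min_k\|\muu_k\|^2$. The nearest neighbor (NN) classifier, with ties broken by index, and its error are
\[
g_f(\x)=\argmin_{k\in[K]}\|f(\x)-\muu_k\|,
\qquad
\xi(g_f(V))=\sum_{k}\PP[\,i\in V_k,\ g_f(\x_i)\ne k\,].
\]

For $\epsilon\ge0$, the misaligned examples form the set
\[
B=\Big\{i\in V:\ \sup_{\x,\x'\in A(\x_i)}\|f(\x)-f(\x')\|>\epsilon\Big\}.
\]
Let $R_\epsilon$ be the misalignment probability for training on the full data. The subset has alignment errors $\nu_R^k,\nu_R\ge0$ and center errors $\nu_\mu^k$ if
\begin{equation}\label{eq:errors}
\PP[B\cap V_k]\le R_\epsilon+\nu_R^k,
\qquad
\PP[B]\le R_\epsilon+\nu_R,
\qquad
\|\muu_k-\muu_k^S\|\le\nu_\mu^k .
\end{equation}
This is the form in which the errors enter the proof of \citet{joshi}. The classwise condition $\PP[B\mid V_k]\le R_\epsilon(V_k)+\nu_R^k$ implies the first two inequalities, with $R_\epsilon=\sum_kp_kR_\epsilon(V_k)$ and any $\nu_R\ge\sum_kp_k\nu_R^k$. The theorem takes the errors as given. Estimating them by augmentation distances is a separate part of that paper.

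Our goal is to prove, from a condition on the subset centers, that
\begin{equation}\label{eq:goal}
\xi(g_{f^S}(V))\le(1-\sigma)+R_\epsilon+\nu_R .
\end{equation}

\section{The Generalization Guarantee for Subsets}

We first recall the theorem, with the constants given in Appendix B of \citet{joshi}. Write $a=L\delta+2\epsilon$ and
\begin{align*}
\rho_k&=2(1-\sigma)+\frac{R_\epsilon}{p_k}+\Big(\sigma-\frac{R_\epsilon}{p_k}\Big)a,
&\phi_k&=1-\rho_k-\sqrt{2\rho_k}-\frac{\Delta_\mu}{2},\\
C_k&=\frac{1-a}{p_k}\Big(1+\frac1{2\sqrt{\rho_k}}\Big),
&q_k&=\sigma-\frac{R_\epsilon+\nu_R^k}{p_k}.
\end{align*}

\begin{theorem}[\citealp{joshi}]\label{thm:original}
Suppose that for each $k$ the constant $C_k$ is defined ($\rho_k>0$), and that $q_k$ and $1-a$ are not both negative. If for all $k\ne l$,
\begin{equation}\label{eq:original}
{\muu_k^S}^T\muu_l^S<\phi_k-\Big(C_k\nu_R^k+2\max\{\nu_\mu^k,\nu_\mu^l\}^2+4\max\{\nu_\mu^k,\nu_\mu^l\}\Big),
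\end{equation}
then Eq.~\eqref{eq:goal} holds.
\end{theorem}

The sign condition is not written in the original. It holds whenever $C_k\ge0$, and Appendix \ref{app:examples} shows that the statement is false without it.

Our argument uses a single parameter for each class. With $s_+=\max\{s,0\}$, let
\[
\beta_k=1-(q_k)_+(1-a)_+\in[0,1].
\]
In the next two subsections we fix a class $k$ with $\beta_k<1$, so that $q_k>0$ and $a<1$.

\subsection{Locating the Class Center}\label{sec:center}

Call the examples in $G_k=V_k^0\setminus B$ \emph{good}. By Eq.~\eqref{eq:errors}, their proportion $t=|G_k|/|V_k|$ is at least $q_k$. Fix $i\in G_k$, and put
\[
\z=f(\x_i),
\qquad
\e=\muu_k-t\z=\E_{j\in V_k}\E_{\x\in A(\x_j)}\big[f(\x)-\mathbf 1_{\{j\in G_k\}}\,\z\big].
\]
If $j\notin G_k$, the bracket has norm $1$. If $j\in G_k$, choose views $\y\in A(\x_i)$ and $\y'\in A(\x_j)$ at distance at most $\delta$. Applying $f$ along the path $\x_i,\y,\y',\x$ shows that the bracket has norm at most $\epsilon+L\delta+\epsilon=a$. Hence
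\begin{equation}\label{eq:center}
\|\e\|\le 1-t(1-a)\le\beta_k,
\qquad
t\ge q_k\ge1-\beta_k>0 .
\end{equation}

\textbf{Remark.}
Comparing $\muu_k$ with $\z$ would cost $2$, the diameter of the sphere, for each example that is not good. Comparing it with $t\z$ costs only the radius.

\subsection{Comparing the Distances to Two Centers}\label{sec:identity}

The definition of $\e$ gives $2t\z^T\muu_k=t^2+\|\muu_k\|^2-\|\e\|^2$ and $t\z^T\muu_l=\muu_k^T\muu_l-\e^T\muu_l$. Expanding the squares therefore yields
\begin{align}
t\big(\|\z-\muu_l\|^2-\|\z-\muu_k\|^2\big)
&=\underbrace{t\|\muu_l\|^2+(1-t)\|\muu_k\|^2}_{\ge\,1-\Delta_\mu}
+\underbrace{t^2-\|\e\|^2}_{\ge\,1-2\beta_k}
+\underbrace{2\e^T\muu_l}_{\ge\,-2\beta_k}
-2\muu_k^T\muu_l\nonumber\\
&\ge2\Big(1-2\beta_k-\frac{\Delta_\mu}{2}-\muu_k^T\muu_l\Big).\label{eq:identity}
\end{align}
The first bound is the definition of $\Delta_\mu$. The other two follow from Eq.~\eqref{eq:center}, since $(1-\beta_k)^2-\beta_k^2=1-2\beta_k$ and $\|\muu_l\|\le1$.

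\subsection{Bounding the Downstream Error}

Whenever the right-hand side of Eq.~\eqref{eq:identity} is positive, every good example of class $k$ is strictly closer to $\muu_k$ than to $\muu_l$. This gives the following theorem, which needs no sign condition.

\begin{theorem}\label{thm:linear}
In the setting of Section \ref{sec:setup}, if for all $k\ne l$,
\begin{equation}\label{eq:linear}
{\muu_k^S}^T\muu_l^S<1-2\beta_k-\frac{\Delta_\mu}{2}-\nu_\mu^k-\nu_\mu^l,
\end{equation}
then $\xi(g_{f^S}(V))\le(1-\sigma)+R_\epsilon+\nu_R$.
\end{theorem}

Appendix \ref{app:proof} completes the proof and checks that Eq.~\eqref{eq:original} implies Eq.~\eqref{eq:linear}, which proves Theorem \ref{thm:original}. The remaining appendices are not part of either proof. Appendix \ref{app:variants} covers other forms of the guarantee, including the theorem of \citet{huang}. Appendix \ref{app:examples} shows that the coefficient $2$ of $\beta_k$ cannot be lowered.

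\section{Conclusion}

We proved the subset guarantee of \citet{joshi} directly from the definitions. Once a class center is compared with a representation scaled by the proportion of good examples, one identity replaces both the imported generalization theorem and its perturbation. The same identity shows that a divergence margin linear in the errors is enough.

\appendix

\section{Proofs for Theorems \ref{thm:linear} and \ref{thm:original}}\label{app:proof}

\begin{proof}[Proof of Theorem \ref{thm:linear}]
Let $k\ne l$. All centers lie in the unit ball, so
\[
\muu_k^T\muu_l-{\muu_k^S}^T\muu_l^S
=(\muu_k-\muu_k^S)^T\muu_l+{\muu_k^S}^T(\muu_l-\muu_l^S)
\le\nu_\mu^k+\nu_\mu^l .
\]
Thus Eq.~\eqref{eq:linear} gives $-1\le\muu_k^T\muu_l<1-2\beta_k-\Delta_\mu/2$. In particular $\beta_k<1$, so Eq.~\eqref{eq:identity} applies, and its right-hand side is positive. Every good example is therefore classified correctly. The other examples have probability at most $(1-\sigma)+\PP[B]\le(1-\sigma)+R_\epsilon+\nu_R$.
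\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:original}]
Put $\zeta=(1-a)\nu_R^k/p_k$. The sign condition gives
\[
\beta_k\le1-q_k(1-a)=\rho_k+\zeta-(1-\sigma)\le\rho_k+\zeta .
\]
Since $0\le\beta_k\le1$, and the square root lies below its tangent at $\rho_k$,
\begin{equation}\label{eq:compare}
2\beta_k\le\beta_k+\sqrt{\beta_k}
\le\rho_k+\zeta+\sqrt{\rho_k+\zeta}
\le\rho_k+\sqrt{\rho_k}+C_k\nu_R^k .
\end{equation}
Also $\nu_\mu^k+\nu_\mu^l\le4\max\{\nu_\mu^k,\nu_\mu^l\}$. Hence Eq.~\eqref{eq:original} implies Eq.~\eqref{eq:linear}.
\end{proof}

\section{Extension to Other Forms of the Guarantee}\label{app:variants}

\textbf{Encoders of Norm $r$.}
Before linearizing, \citet{joshi} state a condition for $\|f\|=r$. With $a=(L\delta+2\epsilon)/r$, $\Delta_\mu=1-\min_k\|\muu_k\|^2/r^2$ and $\rho_k'=\rho_k+\zeta$, it reads
\[
{\muu_k^S}^T\muu_l^S<r^2\Big(1-\rho_k'-\sqrt{2\rho_k'}-\frac{\Delta_\mu}{2}\Big)-r(\nu_\mu^k+\nu_\mu^l)-\nu_\mu^k\nu_\mu^l .
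\]
Under the sign condition, the first two inequalities of Eq.~\eqref{eq:compare} show that it implies Eq.~\eqref{eq:linear} for $f/r$.

\textbf{The Published Threshold of Huang et al.}
The conference version of \citet{huang} uses $\tilde\rho_k=2(1-\sigma)+R_\epsilon/p_k+\sigma a$ in place of $\rho_k$. Let $\beta_k^0$ be the value of $\beta_k$ at $\nu_R^k=0$. If $R_\epsilon/p_k\le\sigma$, then $\beta_k^0\le\rho_k\le\tilde\rho_k$. Otherwise $\beta_k^0=1<\tilde\rho_k$. Since $\beta_k\le\beta_k^0+\nu_R^k/p_k$, in both cases
\[
2\beta_k\le\tilde\rho_k+\sqrt{\tilde\rho_k}+2\nu_R^k/p_k .
\]
With $\tilde\rho_k$ in the threshold and $C_k=2/p_k$, Theorem \ref{thm:original} therefore holds for all parameter values. Taking $S=V$ and zero errors gives Theorem 1 of \citet{huang}, since our proof is unchanged when $\PP$ is a population distribution.

\textbf{Classifying with the Subset Centers.}
Theorem \ref{thm:original} also holds if the NN classifier uses the centers $\muu_k^S$. Let $\nu=\max\{\nu_\mu^k,\nu_\mu^l\}$. Eqs.~\eqref{eq:original} and \eqref{eq:compare} give
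\[
-1\le{\muu_k^S}^T\muu_l^S<1-2(\beta_k+\nu)-\frac{\Delta_\mu+2\nu}{2},
\]
so $\beta_k+\nu<1$. Moreover $\|\muu_k^S-t\z\|\le\beta_k+\nu$, and both $\|\muu_k^S\|^2$ and $\|\muu_l^S\|^2$ are at least $1-\Delta_\mu-2\nu$. Thus Eq.~\eqref{eq:identity} holds for the subset centers with $\beta_k+\nu$ and $\Delta_\mu+2\nu$ in place of $\beta_k$ and $\Delta_\mu$, and its right-hand side is again positive.

\section{Two Examples}\label{app:examples}

In both examples the inputs are pairs $(\y,s)$, with $\y$ on the unit circle and $s\in\mathbb R$. The encoder is $f(\y,s)=\y$, so $L=1$. We fix a unit vector $\uu$. Like the theorems, the examples concern a given normalized encoder, and we do not claim that it minimizes a contrastive loss.

\textbf{The Coefficient 2 is Optimal.}
Let $\beta\in(0,1/2)$ be rational, and take two classes of equal size with $A(\x)=\{\x\}$. Class $k$ has a fraction $1-\beta$ of its examples at $(\uu,k)$ and the rest at $(-\uu,k)$. Take $S=V$ and $\sigma=1-\beta$, and let $\delta$, $\epsilon$, $R_\epsilon$ and all errors be zero. Then $\beta_k=\beta$, $\muu_1=\muu_2=(1-2\beta)\uu$ and $\Delta_\mu=4\beta(1-\beta)$, so
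\[
\muu_1^T\muu_2=1-2(1-\beta)\beta-\frac{\Delta_\mu}{2}.
\]
For any $c<2$ and small enough $\beta$, Eq.~\eqref{eq:linear} holds with $c\beta_k$ in place of $2\beta_k$. Yet the error is $1/2$, which exceeds the bound $\beta$ in Eq.~\eqref{eq:goal}.

\textbf{The Sign Condition Cannot be Dropped.}
Split the nine examples $\x_i=(\uu,i/100)$, $1\le i\le9$, into three classes of three. The views of $\x_i$ are equally likely and have the form $(\y,i/100)$. For $i\le4$, let $\y$ range over $\pm\uu$. For $i\ge5$, let $\y$ range over the vertices of the inscribed equilateral triangle through $\uu$. The views of each example have mean representation zero. So for any nonempty subsets $S_k$, all centers vanish and $\Delta_\mu=1$.

Take $\sigma=1$, $\epsilon=\sqrt3$ and $\delta=3.94-2\sqrt3>0.47$. Then $B=\{1,2,3,4\}$, and Eq.~\eqref{eq:errors} holds with $R_\epsilon=4/9$ and all errors zero. We get $a=3.94$, $q_k=-1/3$, $\rho_k=0.02$ and $\phi_k=0.28$. Thus Eq.~\eqref{eq:original} holds, whatever value is given to $C_k$. However, all nine examples have representation $\uu$ and receive the same label. The error is $2/3$, which exceeds the bound $4/9$ in Eq.~\eqref{eq:goal}.

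\end{document}
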